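# Robust Combined Adaptive Control under Finite Excitation: A Dimension-Free Parameter Error Bound and the Controller Order It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based adaptive controllers can learn from one exciting episode, but a disturbance recorded in that episode limits their accuracy afterwards. The combined model reference adaptive controller of Patel and Maity has an excitation-independent decay rate, while its ultimate bound is exponential in the number $q$ of regressors. This paper treats the same plants: measured state, matched parametric uncertainty, bounded disturbance, and a diagonal control effectiveness matrix with known signs and a known lower bound. A finite-order controller is constructed whose memory consists of weighted moments of degree $2\nu$. Once the excitation level $\mu$ of the filtered regressor exceeds a design threshold, the errors decay exponentially at an excitation-independent rate, and the ultimate parameter error is at most $\sqrt2\,\alpha_\nu\bar\xi_y/(\mu-\delta)$. Here $\bar\xi_y$ is an unknown bound on the matched disturbance and $\delta$ is a design resolution. For a fixed ratio of regressor amplitude to $\delta$, $\alpha_1=O(\sqrt q)$, and $\alpha_\nu\to1$ as $\nu\to\infty$.

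Matching lower bounds are proved on a single-input benchmark in which only the matched parameters are unknown and the input cannot influence the regressor. There, the infimal factor multiplying $\bar\xi_y/\mu$ over all deterministic controllers is exactly $\sqrt{2q/(q+1)}$. Among controllers whose state depends continuously on the disturbance, the best factor at order $q^a$, for fixed $a\ge2$, is $\Theta(\sqrt q)$, and a dimension-free factor requires exponential order.

**Keywords:** Combined Adaptive Control, Finite Excitation, Ultimate Bound, Worst-Case Identification, Controller Order.

## 1 Introduction

An adaptive controller can track a reference model without identifying the plant. Under disturbances, however, unidentified parameters may drift. Leakage prevents the drift at the price of a bias, and persistent excitation asks for rich signals at all future times [2]. Memory offers a third route. Concurrent learning [3], memory regressor extension [4, 5], and memory-based variants of dynamic regressor extension and mixing (DREM) [6] give parameter convergence under finite excitation (FE). Recent work covers unknown control matrices [7], noisy informative data [8], and directional forgetting [9].

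Patel and Maity [1] orthogonalize $q$ recorded regressors and use them in a combined adaptation law. Their main result [1, Theorem 3] gives exponential decay to a residual set, at a rate that does not depend on the excitation. The size of this set is governed by the parameter error bound $c_q\bar\xi_y$, where

$$
c_q=\frac{2(1+1/\delta_2)^{q-1}-1}{\delta_1} \tag{1}
$$

and $\delta_1>0$, $\delta_2\in(0,1]$ are acceptance thresholds.

Two difficulties remain, and both are made precise in Section 4. First, the exponential growth in (1) can occur even when the regressor as a whole is very well conditioned. Second, better sample selection alone cannot remove the dependence on $q$. The usual identifiers are linear in the measured output, and every such identifier loses a factor of order $\sqrt q$ on some regressors.

Set-membership theory [10] avoids this loss by a nonlinear fit to the entire record, so its storage grows with time. Recursive and data-selecting versions exist [11, 12], and these use a known disturbance set. We are not aware of an earlier finite-order adaptive controller that approaches the optimal worst-case constant under FE, or of a bound on the order needed to do so.

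The main contributions are as follows.

1. A finite-dimensional moment memory is constructed. If the excitation exceeds a design threshold, it replaces $c_q$ by at most $\sqrt2\,\alpha_\nu/(\mu-\delta)$, without using a disturbance bound. For $\nu=1$ it stores no more moments than [1] stores matrix entries, and $\alpha_1$ is of order $\sqrt q$ up to a logarithm of the dynamic range.
2. A combined adaptation law carries this bound to the closed loop. All signals stay bounded without excitation. Controllability is not assumed, and any decay rate below $\lambda_{\min}(P^{-1}Q)$ is available. The rate certified in [1] is at most half of this number.
3. On a single-input benchmark with an exogenous regressor, the limiting constant is proved to be exactly optimal. On the same benchmark, among controllers with continuously dependent state, the factor $\sqrt q$ is optimal at polynomial order, and a dimension-free factor needs exponential order.

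Several tools are borrowed. The weight in our memory is a continuous-time form of the leverage-score test of Woodruff and Yasuda [13], analyzed by the determinant argument of [14]. Tensor powers are used as in Barvinok's polytope approximation [15]. The read-out rests on Grünbaum's extension of Jung's theorem [16], and the bound for linear identifiers is the classical projection-constant estimate [17]. The order bound adapts the nearly orthogonal vectors of streaming lower bounds [18, 13] and the antipodal argument for nonlinear widths [19].

Section 2 collects notation and standard facts, and Section 3 formulates the problem. Section 4 reviews the existing memories. Section 5 presents the estimator, the closed-loop theorem, and the lower bounds. Section 6 compares the bounds numerically, and Section 7 concludes.

## 2 Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $a_+=\max(a,0)$. The following facts are used.

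1. For an integer $\nu\ge1$, let $D=\binom{q+\nu-1}{\nu}$. Let $\psi(v)\in\mathbb R^D$ list the monomials $\sqrt{\nu!/i!}\,v^i$ of $v\in\mathbb R^q$ over multi-indices with $|i|=\nu$. Then $\psi(v)^\top\psi(v')=(v^\top v')^\nu$.
2. If $\theta_i\ge0$, $\sum_i\theta_i=1$ and $\bar X=\sum_i\theta_iX_i$, then
$$\sum_i\theta_i\|Z-X_i\|_F^2=\|Z-\bar X\|_F^2+\tfrac12\sum_{i,j}\theta_i\theta_j\|X_i-X_j\|_F^2 .$$
3. (Borsuk–Ulam.) A continuous map from the boundary of $[-1,1]^M$ to $\mathbb R^{M-1}$ takes the same value at some pair $s,-s$.
4. For $M\ge2$, $\mathbb R^d$ contains $M$ unit vectors with pairwise inner products at most $2\sqrt{(\ln M)/d}$ in modulus. This follows from Hoeffding's inequality and a union bound for random sign vectors.
5. For a prime $\mathsf p$ and an integer $1\le b<\mathsf p$, $\mathbb R^{\mathsf p^2}$ contains $\mathsf p^{b+1}$ unit vectors with pairwise inner products in $[0,b/\mathsf p]$. They are the normalized indicators of the graphs of the polynomials of degree at most $b$ over $\mathbb F_{\mathsf p}$ [20].

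**Definition 1.** A signal in $\mathbb R^q$ is *finitely exciting* if its values at some $q$ instants are linearly independent.

**Definition 2.** For a regression with $m$ outputs and regressor $\varphi_f(t)\in\mathbb R^q$, the *excitation level* is

$$
\mu(T)=\min_{U\in\mathbb R^{q\times m},\ \|U\|_F=1}\ \sup_{0\le s\le T}\|U^\top\varphi_f(s)\|,\qquad \mu(\infty)=\lim_{T\to\infty}\mu(T). \tag{2}
$$

*Remark 1.* The function $\mu$ is nondecreasing, and $\varphi_f$ is finitely exciting exactly when $\mu(T)>0$ for some $T$. The ratio $\bar\xi_y/\mu(T)$ is the largest parameter change that alters the output by at most $\bar\xi_y$ on $[0,T]$. It is therefore the natural unit for the ultimate parameter error.

## 3 Problem Formulation

As in [1], consider

$$
\dot x=Ax+B\Lambda\{u+\Theta^\top\phi(x)\}+\xi, \tag{3}
$$

with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The matrix $B$ and the continuously differentiable map $\phi:\mathbb R^n\to\mathbb R^p$ are known, while $A$, $\Lambda$ and $\Theta$ are unknown. The disturbance is a Lebesgue measurable function of time with $\|\xi\|\le\bar\xi$ and $\|B^\dagger\xi\|\le\bar\xi_y$. The controller uses neither bound.

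**Assumption 1.** $B$ has full column rank and $\Lambda$ is diagonal. A diagonal sign matrix $\Lambda_s$ and a number $\underline\lambda>0$ with $\Lambda_s\Lambda\succeq\underline\lambda I$ are known.

The reference model is $\dot x_r=A_rx_r+B_rr$. The input $r\in\mathbb R^m$ is bounded, piecewise continuous and right-continuous, and $A_r^\top P+PA_r=-Q$ with $P,Q\succ0$.

**Assumption 2.** There are $K_x,K_r$ with $A+B\Lambda K_x^\top=A_r$ and $B\Lambda K_r^\top=B_r$.

Let $K^\top=[K_x^\top\ \ K_r^\top\ \ \Theta^\top]$ and $\omega^\top=[x^\top\ \ r^\top\ \ -\phi(x)^\top]$. With $e=x-x_r$ and $\tilde K=\hat K-K$, the control law and the tracking error satisfy

$$
u=\hat K^\top\omega,\qquad \dot e=A_re+B\Lambda\tilde K^\top\omega+\xi. \tag{4}
$$

Put $q=n+m+p$, $\varphi^\top=[x^\top\ \ u^\top\ \ \phi(x)^\top]$ and $W^\top=[B^\dagger A\ \ \Lambda\ \ \Lambda\Theta^\top]$. Then $y=B^\dagger\dot x$ obeys $y=W^\top\varphi+\xi_y$, where $\xi_y=B^\dagger\xi$. For $f>0$, the filters

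$$
\dot\varphi_f=f(\varphi-\varphi_f),\qquad \dot z_f=y_f,\qquad y_f=f(B^\dagger x-z_f), \tag{5}
$$

with $\varphi_f(0)=0$ and $z_f(0)=B^\dagger x(0)$, give $\dot y_f=f(y-y_f)$ and $y_f(0)=0$. Hence

$$
y_f=W^\top\varphi_f+\xi_f,\qquad\|\xi_f\|\le\bar\xi_y. \tag{6}
$$

Throughout, $\mu$ refers to $\varphi_f$. If $\varphi$ is finitely exciting then so is $\varphi_f$, because $U^\top\varphi_f\equiv0$ forces $U^\top\varphi\equiv0$.

Partition $X^\top=[X_1\ X_2\ X_3]$ in the same way as $W^\top$. Let $\mathcal W$ be the closed convex set on which $X_2$ is diagonal and $\Lambda_sX_2\succeq\underline\lambda I$. On this set define

$$
\mathcal K(X)^\top=X_2^{-1}\,[\,B^\dagger A_r-X_1\quad B^\dagger B_r\quad X_3\,]. \tag{7}
$$

The assumptions give $W\in\mathcal W$ and $\mathcal K(W)=K$. The objective is exponential decay of $e$, $\tilde K$ and $\tilde W=\hat W-W$ to a residual set, with $\limsup\|\tilde W\|_F$ as small a multiple of $\bar\xi_y/\mu$ as possible.

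*Remark 2 (reduced regression).* If $A$ and $\Lambda$ are known and $p\ge2$, one may instead take $q=p$, $\varphi=\phi(x)$, $W^\top=\Lambda\Theta^\top$, $\mathcal W=\mathbb R^{p\times m}$ and $y=B^\dagger(\dot x-Ax)-\Lambda u$. Then (6) holds with $\dot z_f=y_f+B^\dagger Ax+\Lambda u$, and (7) is used with $X_1=B^\dagger A$, $X_2=\Lambda$, $X_3=X^\top$. The results and proofs of Sections 5.1 and 5.2 apply unchanged.

## 4 Review of Gram–Schmidt Memory and Linear Identifiers

The algorithm of [1] accepts $\varphi_f(t)$ if its norm is at least $\delta_1$ and, after normalization, its distance from the span of the accepted vectors is at least $\delta_2$. It stops after $q$ acceptances. The estimate then converges to the parameter that interpolates the accepted samples.

**Proposition 1.** *The following hold for the regression $y=W^\top\varphi+\xi_y$ and its filtered form (6).*

1. *If the algorithm of [1] stops by time $T$, then $\mu(T)\ge1/c_q$.*
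2. *Let $m=1$, $\delta_1\le1$ and $\delta_2<1$. There are a regressor with $\|\varphi_f\|\le1$ and $\mu(\infty)\ge1/2$, and a constant disturbance, for which the limiting error of that algorithm is at least $\frac12(\delta_2^{-2}-1)^{(q-1)/2}\,\bar\xi_y$.*
3. *Let $m=1$ and fix a regressor with $\|\varphi\|\le1$. Suppose that the limit of an identifier is a linear function of the signal $y$ and equals $W$ when $\xi_y=0$. Then its worst-case limiting error is at least $\sqrt{2q/\pi}\;\bar\xi_y$.*

*Proof.* See Appendix A. ∎

Property 3 covers the least-squares, concurrent learning, regressor extension and DREM identifiers whenever they are exact without noise and choose their weights and samples from the regressor alone. Yet a regressor that slowly visits a fine net of the unit sphere has $\mu$ close to $1$. A dimension-free multiple of $\bar\xi_y/\mu$ therefore requires a nonlinear use of the outputs.

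## 5 Main Results

The design parameters are a degree $\nu\ge1$, a resolution $\delta>0$, a trust level $\eta>0$, a read-out period $h>0$, a rate $k>0$, and an initial guess $W_0\in\mathcal W$. Define

$$
J=\sqrt{\frac{2qm}{qm+1}}\in(1,\sqrt2).
$$

### 5.1 Estimation of System Parameters

The memory gives weight to a sample only when the regressor is about to leave the region already covered. Write $\psi=\psi(\varphi_f)$. Its derivative is available from (5) without differentiating any measurement.

**Algorithm 1 (moment memory).**

1. Starting from zero, integrate $\Omega(t)=\int_0^tg\,ds$ and the moments $\int_0^tg\,\zeta^i\,ds$, where $\zeta=(\varphi_f,y_f)$ and $|i|=2\nu$.
2. From these moments form $G=\delta^{2\nu}I_D+\int_0^tg\,\psi\psi^\top ds$, and let $\ell=\psi^\top G^{-1}\psi$.
3. Use the weight $g=2\,(2\ell-1)_+\,(\dot\psi^\top G^{-1}\psi)_+$.

This is a differential equation with $\binom{q+m+2\nu-1}{2\nu}+1$ states. It is locally Lipschitz where $G\succ0$, and $G\succeq\delta^{2\nu}I$ along solutions. Its state determines the residual and the certified excitation level,

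$$
\rho(X)=\Big(\frac{\int_0^tg\,\|y_f-X^\top\varphi_f\|^{2\nu}ds}{1+\Omega}\Big)^{\frac1{2\nu}},\qquad
\hat\mu=\min_{\|U\|_F=1}\Big(\frac{\int_0^tg\,\|U^\top\varphi_f\|^{2\nu}ds}{1+\Omega}\Big)^{\frac1{2\nu}}. \tag{8}
$$

**Theorem 1.** *Suppose that $\|\varphi_f\|\le\bar\varphi$ on $[0,t]$, and put*

$$
L=\ln\max\{1,\bar\varphi/\delta\},\qquad \alpha_\nu=\big[4D(1+2\nu L)\big]^{1/(2\nu)}. \tag{9}
$$

*Then the following hold at time $t$.*

1. *$1+\Omega\le\alpha_\nu^{2\nu}$.*
2. *$\hat\mu\ge(\mu(t)-\delta)/\alpha_\nu$.*
3. *$\rho(W)\le\bar\xi_y$, and for all $X,X'$,*

$$
\hat\mu\,\|X-X'\|_F\le\rho(X)+\rho(X'). \tag{10}
$$

*Proof.* The weight vanishes unless $\ell>1/2$, so $\frac{d}{dt}\ln\det G=g\ell\ge g/2$. Also $\operatorname{tr}G\le D\delta^{2\nu}+\Omega\bar\varphi^{2\nu}$. Put $\sigma=\Omega/D$. The arithmetic–geometric mean inequality for the eigenvalues of $G$ gives

$$
\sigma\le2\ln(1+\sigma e^{2\nu L})\le2\ln(1+\sigma)+4\nu L\le\frac\sigma2+\frac32+4\nu L .
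$$

Hence $\sigma\le3+8\nu L$, and statement 1 follows.

Next, $\ell(0)=0$ and $\dot\ell=2\dot\psi^\top G^{-1}\psi-g\ell^2$. This derivative is nonpositive whenever $\ell\ge1$, so $\ell\le1$ at all times.

Fix $s\le t$ and $\|U\|_F=1$. Choose a unit vector $a\in\mathbb R^m$ such that $v=Ua$ satisfies $v^\top\varphi_f(s)=\|U^\top\varphi_f(s)\|$. Note that $\|v\|\le1$ and that $|v^\top\varphi_f|\le\|U^\top\varphi_f\|$ at all times. Fact 1, the Cauchy–Schwarz inequality and $G(s)\preceq G(t)$ give

$$
\|U^\top\varphi_f(s)\|^{2\nu}\le\ell(s)\,\psi(v)^\top G(s)\psi(v)\le\delta^{2\nu}+\int_0^tg\,\|U^\top\varphi_f\|^{2\nu}d\tau .
$$

Take $U$ to be a minimizer in (8), take $2\nu$-th roots, and maximize over $s$. This yields $\mu(t)\le\delta+(1+\Omega)^{1/(2\nu)}\hat\mu$, which proves statement 2.

Finally, (6) gives $\rho(W)\le\bar\xi_y$, and (10) is Minkowski's inequality for the measure $g\,ds/(1+\Omega)$. ∎

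By (10), the balls with center $X$ and radius $\rho(X)/\hat\mu$ meet pairwise. The next result selects a common point after the balls are enlarged by the factor $J$. Existence of such a point is due to Grünbaum [16]; we also need a continuous selection.

**Proposition 2.** *Let $\hat\mu>0$. The function*

$$
F(Z)=\sup_{X\in\mathbb R^{q\times m}}\big\{\|Z-X\|_F^2-J^2\rho(X)^2/\hat\mu^2\big\}
$$

*has a unique minimizer $Z^\star$. It depends continuously on the state of Algorithm 1, and*

$$
\|Z^\star-X\|_F\le J\rho(X)/\hat\mu\qquad\text{for every }X. \tag{11}
$$

*Proof.* See Appendix B. ∎

Let $\Pi_{\mathcal W}$ be the Euclidean projection onto $\mathcal W$. At the times $0,h,2h,\dots$ compute

$$
W^\star=\Pi_{\mathcal W}\big(W_0+\gamma(Z^\star-W_0)\big),\qquad\gamma=\min\{1,\hat\mu^2/\eta^2\}, \tag{12}
$$

with $W^\star=W_0$ if $\hat\mu=0$, and hold this value until the next read-out. The map (12) is continuous also at $\hat\mu=0$, since (11) gives $\gamma\|Z^\star-W_0\|_F\le J\hat\mu\rho(W_0)/\eta^2$. The parameter update law is

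$$
\dot{\hat W}=-k(\hat W-W^\star). \tag{13}
$$

**Theorem 2.** *The estimator (12)–(13) has the following properties.*

1. *At all times, $\|W^\star-W\|_F\le E_0:=\|W_0-W\|_F+J\bar\xi_y/\eta$.*
2. *Suppose that $\|\varphi_f\|\le\bar\varphi$ at all times and that, for some $T$,*

$$
\mu(T)\ge\delta+\alpha_\nu\eta. \tag{14}
$$

*Then for all $t\ge t_*:=T+h$,*

$$
\|W^\star(t)-W\|_F\le E_T:=\frac{J\alpha_\nu\,\bar\xi_y}{\mu(T)-\delta},\qquad
\|\tilde W(t)\|_F\le e^{-k(t-t_*)}\|\tilde W(t_*)\|_F+E_T. \tag{15}
$$

3. *If in addition $\xi_y=0$, then $\dot{\tilde W}=-k\tilde W$ for $t\ge t_*$.*

*Proof.* Statement 1 is immediate at a read-out with $\hat\mu=0$. Otherwise, projection onto $\mathcal W$ does not increase the distance to $W$, so (11) with $X=W$ gives

$$
\|W^\star-W\|_F\le(1-\gamma)\|W_0-W\|_F+\gamma J\bar\xi_y/\hat\mu .
$$

Statement 1 follows from $\gamma/\hat\mu\le1/\eta$.

For $t\ge t_*$, the latest read-out took place after $T$. At that read-out, Theorem 1 and (14) give $\hat\mu\ge(\mu(T)-\delta)/\alpha_\nu\ge\eta$, so $\gamma=1$. This proves the first bound in (15). The second bound and statement 3 follow from $\dot{\tilde W}=-k\tilde W+k(W^\star-W)$. ∎

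*Remark 3.* Condition (14) is a quantitative form of FE. A given bounded, finitely exciting signal satisfies it when $\delta$ and $\eta$ are small. The theorem of [1] needs a condition of the same kind, since its algorithm must stop, and this forces $\mu(T)\ge1/c_q$. Bound (15) holds for every admissible $T$ at once, so later excitation is used without a restart.

*Remark 4.* From $4\binom{2q-1}{q}\le4^q$, Bernoulli's inequality and $D\le(\nu+1)^{q-1}$,

$$
\alpha_1=2\sqrt{q(1+2L)},\qquad\alpha_q\le2\sqrt{1+2L},\qquad\lim_{\nu\to\infty}\alpha_\nu=1. \tag{16}
$$

By contrast, $c_q\ge(2^q-1)/\bar\varphi$ for all thresholds at which the algorithm of [1] can stop. The new bound is not smaller on every signal. If $\mu$ is itself close to $1/c_q$, it can exceed $c_q\bar\xi_y$ by a factor of about $J\alpha_\nu$ for small $\delta$.

*Remark 5.* For $\nu=1$, $\hat\mu^2=\lambda_{\min}(G-\delta^2I)/(1+\Omega)$. In this case $Z^\star$ may be replaced by the weighted least-squares solution, which satisfies (11) with $1$ in place of $J$ by orthogonality. For $\nu\ge2$, no claim is made about the cost of computing $\hat\mu$ and $Z^\star$.

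### 5.2 Combined Adaptation under Finite Excitation

Combined adaptation uses the tracking error together with the identified model [21]. We keep the usual direct term and direct the leakage toward the indirect gain estimate:

$$
\dot{\hat K}=-\omega e^\top PB\Lambda_s-k\big(\hat K-\mathcal K(W^\star)\big). \tag{17}
$$

**Proposition 3.** *For every $X\in\mathcal W$, $\|\mathcal K(X)-K\|_F\le c_K\|X-W\|_F$, where $c_K=\sqrt{1+\|K\|^2}/\underline\lambda$.*

*Proof.* See Appendix C. ∎

Let $\chi$ stack $e$, $\operatorname{vec}\tilde K$ and $\operatorname{vec}\tilde W$. Let $\underline c$ and $\bar c$ be the smallest and largest eigenvalues of $\operatorname{diag}(P,\Lambda_s\Lambda,1)$. With $k_0=\lambda_{\min}(P^{-1}Q)$, define

$$
\kappa_1=\frac{\bar c}{\underline c},\qquad
\kappa_2=\frac{\lambda_{\max}(P)}{\underline c\,k(k_0-k)},\qquad
\kappa_3=\frac{1+\|\Lambda\|c_K^2}{\underline c}.
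$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $0<k<k_0$. The plant (3), controlled by (4), (5), Algorithm 1, (12), (13) and (17), has the following properties.*

1. *Without any excitation condition, the solution is unique and global, all signals are bounded, and*
$$\|\chi(t)\|^2\le\kappa_1e^{-kt}\|\chi(0)\|^2+\kappa_2\bar\xi^2+\kappa_3E_0^2 .$$
*In particular, $\|\varphi_f\|\le\bar\varphi$ for a constant $\bar\varphi$ that does not depend on $\nu$ or $\delta$.*
2. *If (14) holds at time $T$, then for all $t\ge t_*=T+h$,*

$$
\|\chi(t)\|^2\le\kappa_1e^{-k(t-t_*)}\|\chi(t_*)\|^2+\kappa_2\bar\xi^2+\kappa_3\Big(\frac{J\alpha_\nu\,\bar\xi_y}{\mu(T)-\delta}\Big)^2. \tag{18}
$$

3. *The constants $k,\kappa_1,\kappa_2,\kappa_3$ do not depend on the excitation or on $\nu,\delta,\eta$. With the other design parameters fixed, $J\alpha_\nu\to J<\sqrt2$ as $\nu\to\infty$.*

*Proof.* Between read-outs the closed loop is a Carathéodory equation that is locally Lipschitz in the state, so it has a unique maximal solution. Consider

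$$
V=e^\top Pe+\operatorname{tr}(\tilde K\Lambda_s\Lambda\tilde K^\top)+\|\tilde W\|_F^2 .
$$

This function is continuous across read-outs, and $\underline c\|\chi\|^2\le V\le\bar c\|\chi\|^2$.

Write $\Delta=\mathcal K(W^\star)-K$ and $E=W^\star-W$. Since $\Lambda_s^2=I$, the direct term in (17) contributes $-2e^\top PB\Lambda\tilde K^\top\omega$ to $\dot V$. This cancels the cross term from (4), leaving

$$
\dot V=-e^\top Qe+2e^\top P\xi-2k\operatorname{tr}\big((\tilde K-\Delta)\Lambda_s\Lambda\tilde K^\top\big)-2k\operatorname{tr}\big((\tilde W-E)\tilde W^\top\big).
$$

For the first two terms, use $Q\succeq k_0P$ and

$$
2e^\top P\xi\le(k_0-k)\,e^\top Pe+\frac{\lambda_{\max}(P)\,\bar\xi^2}{k_0-k}.
$$

For the last two, use $-2\langle a-b,a\rangle\le-\|a\|^2+\|b\|^2$ in the respective inner products, and then Proposition 3. The result is

$$
\dot V\le-kV+k\,\underline c\,\big(\kappa_2\bar\xi^2+\kappa_3\|E\|_F^2\big). \tag{19}
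$$

Theorem 2 gives $\|E\|_F\le E_0$, so integration proves the inequality in statement 1 on the maximal interval. It bounds $x$, $\hat K$, $\hat W$, $u$, $\varphi$ and $\varphi_f$ independently of $\nu$ and $\delta$. Equations (5) and (6) then bound $y_f$ and $z_f$. Theorem 1 bounds $\Omega$, and each moment is at most $\Omega\sup\|\zeta\|^{2\nu}$ in modulus. Since $G\succeq\delta^{2\nu}I$, the solution is global.

Under (14), $\|E\|_F\le E_T$ for $t\ge t_*$. Integrating (19) from $t_*$ gives (18). Statement 3 follows from the formulas for the constants and from (16), because $\bar\varphi$ does not depend on $\nu$. ∎

*Remark 6.* The rate in [1, Theorem 3] depends on $\Lambda$ and is at most $\lambda_{\min}(Q)/(2\lambda_{\max}(P))\le k_0/2$. Here the designer chooses any $k<k_0$.

### 5.3 Optimality of the Bound and of the Controller Order

For $q\ge2$, consider the benchmark

$$
\dot x'=-x'+\xi',\qquad\dot x_n=-x_n+u+w^\top x'+\xi_n,\qquad x(0)=0, \tag{20}
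$$

where $x=(x',x_n)\in\mathbb R^q\times\mathbb R$ and only $w\in\mathbb R^q$ is unknown. Take $A_r=-I$, $B_r=B=(0,\dots,0,1)^\top$ and $r=0$. This is the setting of Remark 2, with $\varphi=x'$ and $y=w^\top x'+\xi_n$. The plant satisfies Assumptions 1 and 2. It is not controllable, and $\mu$ does not depend on the controller.

An *experiment* is a pair $(w,\xi)$ for which $|\xi_n|\le1$, $\|\xi'\|\le2$, $\|x'\|\le1$ and $\mu(\infty)\ge1/4$.

**Definition 3.** A *controller* is a deterministic causal map from $x$ to $(u,\hat w)$ that gives a unique global solution for every $w$ and every bounded $\xi$. Its *loss* is

$$
\beta=\sup_{\text{experiments}}\ \mu(\infty)\,\limsup_{t\to\infty}\|\hat w(t)-w\|.
$$

It has *order $N$* if it has a state $z(t)\in\mathbb R^N$ with two properties:

- Its outputs after time $t$ depend on the past of $x$ only through $z(t)$.
- For $w=0$ and each $t$, the pair $(x(t),z(t))$ depends continuously on $\xi$ in the uniform norm.

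This includes time-varying, locally Lipschitz differential equations with continuous periodic resets. The map from the state to $\hat w$ is unrestricted.

**Theorem 4.** *The following hold on the benchmark (20).*

1. *Every controller has $\beta\ge\sqrt{2q/(q+1)}$. The finite-order controllers of Theorem 3 come arbitrarily close to this value.*
2. *Fix an integer $a\ge2$ and let $q$ be large enough, depending on $a$. Every controller of order at most $q^a$ has $\beta\ge\sqrt q/(42a)$. A controller of Theorem 3 has order at most $q^2$ and $\beta\le13\sqrt q$.*
3. *Every controller of order $N$ has*
$$\beta\ge\frac1{12}\sqrt{\frac{\lfloor q/2\rfloor}{\ln(N+2)}} .$$
*A loss bounded independently of $q$ therefore requires order $e^{\Omega(q)}$. A controller of Theorem 3 has order at most $8^q+6q+5$ and $\beta\le13$.*

*Proof.* **Upper bounds.** The proposed controller stores $\binom{q+2\nu}{2\nu}$ moments. Its other states $\Omega,\varphi_f,z_f,x_r,\hat K,\hat W,W^\star$ have $6q+5$ entries. Its flow is locally Lipschitz and its reset (12) is continuous, so it has finite order in the sense of Definition 3.

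In every experiment we may take $\bar\varphi=\bar\xi_y=1$. Choose $\delta\le1/8$ and $\eta=1/(10\alpha_\nu)$. Then $\delta+\alpha_\nu\eta<1/4$, so (14) holds for all large $T$, and (15) gives

$$
\beta\le\frac{J\alpha_\nu}{1-4\delta},\qquad J=\sqrt{\frac{2q}{q+1}}.
$$

Taking $\delta$ small and then $\nu$ large brings this bound arbitrarily close to $J$. For statements 2 and 3, take $\delta=1/8$ with $\nu=1$ and $\nu=q$ respectively. The claims follow from (16), from $4\sqrt2\sqrt{1+2\ln8}<13$, and from $\binom{3q}{2q}\le8^q$.

**Two observations.** First, any path $x'$ in the unit ball that starts at $0$ and has speed at most $1$ is produced by $\xi'=\dot x'+x'$, and $\|\xi'\|\le2$. After the path rests at a point for time $\tau$, $\varphi_f$ is within $2e^{-f\tau}$ of that point. Second, once the path is fixed, the closed loop depends on $(w,\xi_n)$ only through the signal $y$.

**Lower bound in statement 1.** Fix a small $\epsilon>0$. Let $x'$ visit a finite $\epsilon$-net of the unit sphere, resting until $\varphi_f$ is within $\epsilon$ of each point. Then $\mu(\infty)\ge1-2\epsilon$.

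Let $w_0,\dots,w_q$ be the vertices of a regular simplex with edge length $2$, and set

$$
y(t)=\tfrac12\big(\max_iw_i^\top x'(t)+\min_iw_i^\top x'(t)\big).
$$

For every $i$, the disturbance $\xi_n=y-w_i^\top x'$ has modulus at most $1$. These $q+1$ experiments produce the same $\hat w(t)$. By Fact 2 with equal weights, $\max_i\|\hat w(t)-w_i\|^2\ge2q/(q+1)$ for every $t$. Hence $\beta\ge(1-2\epsilon)J$, and $\epsilon$ was arbitrary.

**Lower bounds in statements 2 and 3.** Let the controller have order $N$, and put $M=N+2$ and $d=\lfloor q/2\rfloor$. Suppose that $a_1,\dots,a_M\in\mathbb R^d$ are unit vectors with $|a_i^\top a_j|\le\epsilon$ for $i\ne j$, where $\epsilon>0$. We show that

$$
\beta\ge\frac1{6\epsilon}. \tag{21}
$$

Let $a_i^+=(a_i,0)$ and $a_i^-=(0,a_i)$ lie in two orthogonal $d$-dimensional blocks of $\mathbb R^q$. Fix $\tau$ with $2e^{-f\tau}\le1/20$.

For $s$ on the boundary of $[-1,1]^M$, define a path with $M$ consecutive slots. In slot $i$, it moves linearly in unit time from $0$ to

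$$
(s_i)_+\,a_i^++(-s_i)_+\,a_i^-,
$$

rests for time $\tau$, and returns to $0$ in unit time. Keep $y=0$ until the last slot ends at $T_1=M(\tau+2)$.

Up to $T_1$ this run coincides with the run for $w=0$ and $\xi_n=0$, and $\xi'$ depends continuously on $s$. Thus $(x_n(T_1),z(T_1))\in\mathbb R^{M-1}$ is continuous in $s$. By Fact 3, it takes the same value at some pair $s,-s$. Exchanging the two if necessary, we have $s_j=1$ for some $j$.

Assign $w^+=a_j^-/\epsilon$ to the path of $s$, and $w^-=a_j^+/\epsilon$ to the path of $-s$. In both cases $w^\top x'$ vanishes in slot $j$ and has modulus at most $1$ in the other slots. So $y=0$ is produced by the admissible disturbance $\xi_n=-w^\top x'$.

After $T_1$, set $\xi_n=0$ and give both runs the same path in the unit ball of the hyperplane $H=(a_j^+-a_j^-)^\perp$. This path rests for time $\tau$ at each point of a finite $1/20$-net of the unit sphere of $H$, and then stays at $0$. Since $w^+-w^-\perp H$, the runs have the same $y$. They also have the same plant and controller states at $T_1$, so their estimates agree from then on. In one of them,

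$$
\limsup_{t\to\infty}\|\hat w-w\|\ge\tfrac12\|w^+-w^-\|=\frac1{\sqrt2\,\epsilon}.
$$

It remains to check the excitation. Write a unit vector as $v=c\,(a_j^+-a_j^-)/\sqrt2+b$ with $b\in H$.

- If $\|b\|\ge0.35$, then $\varphi_f$ passes within $0.1$ of $b/\|b\|$. Hence $\sup|v^\top\varphi_f|\ge1/4$.
- Otherwise $|c|>0.93$, and $|v^\top a_j^\pm|\ge(|c|-\|b\|)/\sqrt2>0.4$. In slot $j$, $\varphi_f$ passes within $0.05$ of $a_j^+$ or of $a_j^-$. Again $\sup|v^\top\varphi_f|\ge1/4$.

Both runs are therefore experiments, and (21) follows from $4\sqrt2<6$.

Fact 4 allows $\epsilon=2\sqrt{\ln(N+2)/d}$, which proves statement 3. For statement 2, Bertrand's postulate gives a prime $\mathsf p\in[\sqrt d/2,\sqrt d]$. For large $q$, we have $\mathsf p>2a$ and $\mathsf p^{2a+1}\ge q^a+2$. Fact 5 then allows $\epsilon=2a/\mathsf p$. Since $d\ge q/3$, we obtain $\beta\ge\sqrt d/(24a)\ge\sqrt q/(42a)$. ∎

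*Remark 7.* Theorem 4 is a worst-case statement about (20). It does not rule out smaller constants for $m>1$, or for plants whose regressor the controller can excite again. Between polynomial and exponential order, the upper and lower bounds are not shown to match.

## 6 Numerical Comparison

The following values are evaluations of the proved bounds, not simulation results. Take $q=10$, $m=1$, $\|\varphi_f\|\le1$ and $\mu(T)\ge1/2$.

With the thresholds $\delta_1=0.25$ and $\delta_2=0.005$ of the aircraft example in [1], $c_q\approx4.3\times10^{21}$. Proposition 1 gives a regressor in this class on which the actual error exceeds $2.5\times10^{20}\,\bar\xi_y$. Even with $\delta_2=0.5$, $c_q\approx1.6\times10^5$.

For the proposed estimator, take $\delta=\eta=0.01$. Condition (14) holds in every row below.

| $\nu$ | Stored moments | $\alpha_\nu$ | Bound on $\limsup\lVert\tilde W\rVert_F/\bar\xi_y$ |
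|---|---|---|---|
| 1 | 66 | 20.2 | 56 |
| 2 | 1001 | 8.1 | 23 |
| 5 | 184756 | 3.6 | 10 |
| $\to\infty$ | $\to\infty$ | $\to1$ | 2.8 |

The two memory matrices of [1] have 110 entries in this example.

## 7 Conclusion

A combined adaptive controller with a moment memory was developed for matched nonlinear plants with a diagonal control effectiveness matrix of known signs and known lower bound. Under the quantitative FE condition (14), it keeps an excitation-independent decay rate and replaces the exponential constant of [1] by $J\alpha_\nu/(\mu-\delta)$, where $J<\sqrt2$ and $\alpha_\nu\to1$. On the benchmark (20), no deterministic controller improves on $J$. For controllers with continuously dependent state on that benchmark, quadratic order already attains the best growth in $q$ available at any fixed polynomial order, while a dimension-free bound requires exponential order.

## Appendix

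### A - Proof of Proposition 1

*Property 1.* Let $o_1,\dots,o_q$ be the orthonormal basis produced from the accepted samples. For $\|U\|_F=1$, put $b=\sup_{s\le T}\|U^\top\varphi_f(s)\|$ and $b_i=\|U^\top o_i\|$.

The $i$-th normalized sample has coefficient at least $\delta_2$ on $o_i$, and coefficients of modulus at most $1$ on $o_1,\dots,o_{i-1}$. Let $S_i=b/\delta_1+\sum_{j\le i}b_j$. Then $S_1\le2b/\delta_1$, and $b_i\le S_{i-1}/\delta_2$ for $i\ge2$. Thus $S_q\le2(1+1/\delta_2)^{q-1}b/\delta_1$, and

$$
1=\|U\|_F\le\sum_ib_i=S_q-b/\delta_1\le c_qb .
$$

*Property 2.* Let $\iota_i$ be the coordinate vectors. Put $a_1=\iota_1$, and $a_i=\delta_2\iota_i-\sqrt{1-\delta_2^2}\,\iota_{i-1}$ for $i\ge2$.

Take $\xi_y\equiv\bar\xi_y$, and keep $\varphi_f=0$ until $\xi_f\ge\bar\xi_y/2$. Then move $\varphi_f$ along the segment from $0$ to $a_i$ and back, for $i=1,\dots,q$. Afterwards move it through a finite $1/2$-net of the unit sphere, so that $\mu(\infty)\ge1/2$. This path is generated by $\varphi=\varphi_f+\dot\varphi_f/f$.

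The algorithm accepts one positive multiple of each $a_i$, of norm at most $1$. Its limiting error $\tilde w$ therefore satisfies $a_i^\top\tilde w\ge\bar\xi_y/2$ for every $i$. Hence $\tilde w_1\ge\bar\xi_y/2$ and $\tilde w_i\ge(\delta_2^{-2}-1)^{1/2}\tilde w_{i-1}$, which proves the claim.

*Property 3.* Let $\mathcal L:L^\infty\to\mathbb R^q$ map $y$ to the limiting estimate. The worst-case error is $\|\mathcal L\|\bar\xi_y$, and we may assume that $\|\mathcal L\|<\infty$.

Approximate $\varphi$ uniformly within $\epsilon$ by a simple function $\sum_i\varphi_i1_{S_i}$, with disjoint sets $S_i$ and $\|\varphi_i\|\le1$. Put $l_i=\mathcal L(1_{S_i})$. Exactness without noise gives $\|\sum_il_i\varphi_i^\top-I\|\le\epsilon\|\mathcal L\|$. Taking traces,

$$
\sum_i\|l_i\|\ge q\,(1-\epsilon\|\mathcal L\|).
$$

For any vector $v$, testing $\mathcal L$ on $\sum_i\operatorname{sign}(v^\top l_i)1_{S_i}$ shows that $\|\mathcal L\|\,\|v\|\ge\sum_i|v^\top l_i|$. Averaging over a standard Gaussian $v$ gives $\|\mathcal L\|\sqrt q\ge\sqrt{2/\pi}\sum_i\|l_i\|$. Letting $\epsilon\to0$ completes the proof. ∎

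### B - Proof of Proposition 2

Put $b(X)=\rho(X)/\hat\mu$. By (10), $b(X)\ge\|X\|_F-b(0)$. Since $J>1$, the expression defining $F$ tends to $-\infty$ as $\|X\|_F\to\infty$, locally uniformly in $Z$ and in the memory state. The supremum may therefore be restricted locally to a fixed compact set, so $F$ is jointly continuous.

The function $F(Z)-\|Z\|_F^2$ is a supremum of affine functions. Hence $F$ has a unique minimizer $Z^\star$, and $F(Z)\ge F(Z^\star)+\|Z-Z^\star\|_F^2$. Fix a ball around $Z^\star$. After a small enough change of the memory state, $F$ is still larger on the boundary of that ball than at its center. By convexity the new minimizer lies inside the ball. This proves continuity.

By Danskin's theorem, the subdifferential of $F$ at $Z^\star$ is the convex hull of the matrices $2(Z^\star-X)$, where $X$ ranges over the maximizers. This set contains $0$. By Carathéodory's theorem, $Z^\star=\sum_i\theta_iX_i$ is a convex combination of at most $qm+1$ maximizers.

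Write $b_i=b(X_i)$. Fact 2, inequality (10), and two applications of the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\sum_i\theta_i\|Z^\star-X_i\|_F^2
&\le\tfrac12\sum_{i\ne j}\theta_i\theta_j(b_i+b_j)^2\\
&=\sum_i\theta_ib_i^2+\Big(\sum_i\theta_ib_i\Big)^2-2\sum_i\theta_i^2b_i^2\\
&\le\sum_i\theta_ib_i^2+\Big(1-\frac2{qm+1}\Big)\Big(\sum_i\theta_ib_i\Big)^2
\le J^2\sum_i\theta_ib_i^2 .
\end{aligned}
$$

Each $X_i$ is a maximizer, so $F(Z^\star)=\sum_i\theta_i\big(\|Z^\star-X_i\|_F^2-J^2b_i^2\big)\le0$. This is (11). ∎

### C - Proof of Proposition 3

Write $(X-W)^\top=[E_1\ E_2\ E_3]$. From (7) and $\mathcal K(W)=K$,

$$
X_2\big(\mathcal K(X)-K\big)^\top=[\,-E_1\quad0\quad E_3\,]-E_2K^\top .
$$

The Frobenius norm of the right side is at most

$$
\big(\|E_1\|_F^2+\|E_3\|_F^2\big)^{1/2}+\|K\|\,\|E_2\|_F\le\sqrt{1+\|K\|^2}\;\|X-W\|_F .
$$

The claim follows from $\|X_2^{-1}\|\le1/\underline\lambda$. ∎
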